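# Tightness of Static Approximations under Connected Moment Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributionally robust constraints over connected uncertainty sets have an infinite dimensional dual, which Nohadani and Sharma approximate with static multipliers. We determine how conservative this is for affine conditional means, fixed conditional covariance bounds, unrestricted supports, and convex Lipschitz losses. Conservatism is measured by the factor by which standard deviations must be enlarged, in the worst case over losses and over stacked copies of the model. An explicit semidefinite program gives this factor up to a sharp universal constant $\kappa^*\in(1.19,1.216)$. When only the last loss is nonlinear, we obtain an exact formula. For $T$ periods, its worst case is asymptotic to $\kappa^*$ for scalar autoregression coefficients with proportional covariances, to $\kappa^*\sqrt{\ln T/(2\pi)}$ for time-invariant models whose whitened autoregression matrix is normal and nonexpansive, and to $\kappa^*\sqrt T$ in general.

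**Keywords** Distributionally Robust Optimization · Connected Sets · Martingales · Tightness Factor

## 1 Introduction

Distributionally robust optimization (DRO) over mean–covariance sets goes back to Scarf [14]. In a single period, the worst-case expectation of a maximum of affine functions is a semidefinite program (SDP) [4, 6]. Nohadani and Sharma [13] extended this model to connected uncertainty (CU) sets, in which the moments at each period depend on the previous realization. The multipliers in their dual reformulation are functions of that realization. They obtain a safe approximation by replacing these functions with constants.

In this paper, we ask how much that replacement costs. For autoregressive means, static multipliers retain exactly the unconditional moments of each period. The question therefore has a second reading: what is it worth to know that moment bounds hold *conditionally*? Two examples show what is at stake.

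**Example 1:** A retailer commits stock for $m$ items ahead of a season of $T$ weeks and pays a convex cost at its end. Given the past, each weekly forecast error has mean zero and covariance at most $\boldsymbol\Sigma$. A common shortcut treats the season as one period with covariance $T\boldsymbol\Sigma$. This is the static approximation. We show that it is exact for one item. For any number of items and weeks, it costs no more than enlarging the standard deviations by $21.6\%$, whereas $19\%$ does not always suffice.

**Example 2:** Consider the loss $\|\boldsymbol\xi_1+\boldsymbol\xi_2\|_\infty$ for martingale differences in $\mathbb R^m$ with conditional covariance at most $\mathbf I$. The unconditional bound is $\sqrt{2m}$, attained by a spike in a random coordinate. A connected adversary cannot build this spike in two steps, because the second step has only unit variance in the coordinate selected by the first. The connected worst case is $(35/27+o(1))\sqrt m$, as shown in Sect. 3.4.

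Theorem 1 shows that, in high dimension, only two effects separate the models. Spikes from different periods do not add up, and losses in different periods compete for the same variance. Table 1 lists the consequences under the assumptions of Sect. 2.

| Dependence | Nonlinear losses | Worst-case factor over all dimensions |
|---|---|---|
| Scalar coefficients, proportional covariances | last period | at most $\kappa^*$, sharp as $T\to\infty$ |
| Time-invariant, normal, norm $\le1$ | last period | $\sim\kappa^*\sqrt{\ln T/(2\pi)}$ |
| Arbitrary | last period | $\sim\kappa^*\sqrt T$ |
| Constant covariance, norm $\le\rho<1$ | all periods | at most $(1-\rho^2)^{-1/2}$, sharp as $T\to\infty$ |
| Arbitrary | all periods | in $[\sigma_T,\kappa^*\sigma_T]$, with $\sigma_T\sim2T/\pi$ |

**Table 1** Tightness of static multipliers. Norms and normality refer to the whitened autoregression matrix.

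The closest work is [13], which proves that the approximation is safe. We are not aware of an earlier bound on its conservatism. Xin and Goldberg compare static and dynamic inventory models with moment constraints [17], and solve a scalar martingale model with given mean and support [18]. Iancu et al. [10] bound nested and single-period risk measures against each other on scenario trees, and Agrawal et al. [1] quantify the price of ignoring correlations. Martingales with a prescribed terminal law and controlled covariance also arise in repeated games [5, 7]. Our measure of conservatism is the tightness factor of Ben-Tal et al. [3].

**Notation.** Vectors and matrices are bold, and $\mathbf A\cdot\mathbf B=\operatorname{tr}\mathbf A^\top\mathbf B$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Further, $|\mathbf A|=(\mathbf A\mathbf A^\top)^{1/2}$. The unit vectors are $\mathbf e_i$, and $\mathbf e$ is the vector of ones.

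## 2 DRO with Static Multipliers

Let $\mathbf d_0\in\mathbb R^m$ be known, $\boldsymbol\mu_t(\mathbf d)=\mathbf A_t\mathbf d+\mathbf b_t$, and $\boldsymbol\Sigma_t\succ\mathbf 0$. The CU sets of level $\kappa$ consist of the following distributions on $\mathbb R^m$:

$$\widetilde{\mathcal U}^\kappa_t(\mathbf d_{t-1})=\left\{P \;\middle|\; \mathbb E_P[\mathbf d_t]=\boldsymbol\mu_t(\mathbf d_{t-1}),\ \operatorname{Cov}_P[\mathbf d_t]\preceq\kappa^2\boldsymbol\Sigma_t\right\}.\tag{D}$$

For $\kappa=1$, these are the sets of [13] with exact means, fixed covariance bounds, and no support restriction. We study the constraint

$$\mathbb E_P\Big[\sum_{t=1}^Th_t(\mathbf x_t,\mathbf d_t)\Big]\le B,\tag{C-DRO}$$

where each $h_t$ is convex and Lipschitz in $\mathbf d_t$. All results hold for each here-and-now decision $\mathbf x$, so we suppress it. The robust counterpart is $V_\kappa(h)\le B$, where $V_\kappa(h)=g_1(\mathbf d_0)$ and

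$$g_t(\mathbf d_{t-1})=\sup_{P\in\widetilde{\mathcal U}^\kappa_t(\mathbf d_{t-1})}\mathbb E_P[h_t(\mathbf d_t)+g_{t+1}(\mathbf d_t)],\qquad g_{T+1}=0.$$

Static multipliers $p_t$, $\mathbf q_t$, and $\mathbf R_t\succeq\mathbf 0$ define the functions

$$Q_t(\mathbf d)=p_t+\mathbf q_t^\top\mathbf d+\mathbf d^\top\mathbf R_t\mathbf d,\qquad S_t(\mathbf d)=Q_t(\boldsymbol\mu_t(\mathbf d))+\mathbf R_t\cdot\boldsymbol\Sigma_t,\qquad S_{T+1}=0.$$

The static approximation of [13] replaces $V_1(h)$ by

$$\widehat V(h)=\inf\{S_1(\mathbf d_0)\mid Q_t\ge h_t+S_{t+1}\text{ on }\mathbb R^m,\ t=1,\dots,T\}.\tag{1}$$

If each $h_t$ is the maximum of a list of functions that are affine in $\mathbf x_t$ and in $\mathbf d_t$, then (1) is an SDP with one matrix inequality per listed function.

### 2.1 Reformulation

We first express both values in common coordinates. Write $\mathbf d_t=\boldsymbol\mu_t(\mathbf d_{t-1})+\boldsymbol\Sigma_t^{1/2}\boldsymbol\xi_t$. Let $\boldsymbol\Phi_{ts}=\mathbf A_t\cdots\mathbf A_{s+1}$, with $\boldsymbol\Phi_{tt}=\mathbf I$, and define

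$$\boldsymbol\Omega_t=\sum_{s\le t}\boldsymbol\Phi_{ts}\boldsymbol\Sigma_s\boldsymbol\Phi_{ts}^\top,\qquad\mathbf W_{ts}=\boldsymbol\Omega_t^{-1/2}\boldsymbol\Phi_{ts}\boldsymbol\Sigma_s^{1/2},\qquad\mathbf y_t=\sum_{s\le t}\mathbf W_{ts}\boldsymbol\xi_s.$$

Then $\sum_s\mathbf W_{ts}\mathbf W_{ts}^\top=\mathbf I$, and $\mathbf W_{tt}$ is invertible. Moreover, $\mathbf d_t=\bar{\boldsymbol\mu}_t+\boldsymbol\Omega_t^{1/2}\mathbf y_t$ for a deterministic $\bar{\boldsymbol\mu}_t$. We write $\bar h_t(\mathbf y)=h_t(\bar{\boldsymbol\mu}_t+\boldsymbol\Omega_t^{1/2}\mathbf y)$.

We call $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ *innovations of level $\kappa$* if they are adapted to some filtration $(\mathcal F_t)$ and

$$\mathbb E[\boldsymbol\xi_t\mid\mathcal F_{t-1}]=\mathbf 0,\qquad\mathbb E[(\mathbf E\cdot\boldsymbol\xi_t)^2\mid\mathcal F_{t-1}]\le\kappa^2\|\mathbf E\|_F^2\quad\forall\mathbf E.\tag{2}$$

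**Lemma 1** *The value $V_\kappa(h)$ is the supremum of $\mathbb E\sum_t\bar h_t(\mathbf y_t)$ over innovations of level $\kappa$. It is nondecreasing and continuous in $\kappa$.*

*Proof* This is a version of the nested reformulation in [13]. Under (2), the conditional law of $\mathbf d_t$ lies in (D). Hence $\mathbb E[h_t(\mathbf d_t)+g_{t+1}(\mathbf d_t)\mid\mathcal F_{t-1}]\le g_t(\mathbf d_{t-1})$, and summing gives one inequality.

Conversely, each $g_t$ is Lipschitz by backward induction. An innovation law that is $\epsilon$-optimal at a point is therefore $2\epsilon$-optimal on a small cube around it. Choosing one law for each cube of a grid gives a measurable and $2T\epsilon$-optimal process. Finally, changing $\kappa$ rescales the innovations, and the losses are Lipschitz. □

**Proposition 1** *The static approximation satisfies*

$$\widehat V(h)=\sum_{t=1}^T\sup\{\mathbb E\,\bar h_t(\mathbf X)\mid\mathbb E\mathbf X=\mathbf 0,\ \operatorname{Cov}\mathbf X\preceq\mathbf I\}\ \ge\ V_1(h).$$

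*The suprema do not change if $\operatorname{Cov}\mathbf X=\mathbf I$ is imposed.*

*Proof* A feasible point of (1) gives quadratics $G_t=Q_t-S_{t+1}\ge h_t$. Conversely, any quadratic $G_t\ge h_t$ is convex, because $h_t$ has an affine minorant. The backward recursion $Q_t=G_t+S_{t+1}$ then gives a feasible point.

For independent standard Gaussian innovations, $\mathbb EQ_t(\mathbf d_t)=\mathbb ES_t(\mathbf d_{t-1})$. Thus $S_1(\mathbf d_0)=\sum_t\mathbb EG_t(\mathbf d_t)$, and (1) separates over $t$. We now use moment duality [11, 15]: for a given mean and positive definite covariance, the supremum of $\mathbb Eh_t$ equals the infimum of $\mathbb EG_t$ over quadratics $G_t\ge h_t$. Since these quadratics are convex, allowing a smaller covariance does not raise the supremum. The inequality follows from Lemma 1, as $\operatorname{Cov}\mathbf y_t\preceq\mathbf I$ at level one. □

If only $h_T$ is nonlinear, affine multipliers do no better than static ones. Indeed, an affine $\mathbf R_t(\cdot)\succeq\mathbf 0$ is constant, so $\sum_t(Q_t-S_{t+1})$ remains quadratic in $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$. Its expectation is $S_1(\mathbf d_0)$ for every centered $\boldsymbol\xi$ with covariance $\mathbf I$. Let $\mathbf W=[\mathbf W_{T1}\cdots\mathbf W_{TT}]$, let $\mathbf X$ be centered with covariance $\mathbf I$, and let $\boldsymbol\zeta$ be an independent standard Gaussian. The choice $\boldsymbol\xi=\mathbf W^\top\mathbf X+(\mathbf I-\mathbf W^\top\mathbf W)\boldsymbol\zeta$ gives $\mathbf y_T=\mathbf X$, and hence $S_1(\mathbf d_0)\ge\widehat V(h)$.

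To obtain a dimension-free measure, we stack copies of the model. The *$N$-fold model* has the matrices $\mathbf I_N\otimes\mathbf A_t$ and $\mathbf I_N\otimes\boldsymbol\Sigma_t$. We view its states and innovations as $m\times N$ matrices, so that (2) and the formula for $\mathbf y_t$ are unchanged.

**Definition 1** For a nonempty $J\subseteq\{1,\dots,T\}$, the *tightness factor* $\kappa_J$ is the least $\kappa$ such that $\widehat V(h)\le V_\kappa(h)$ in every $N$-fold model, for all convex Lipschitz losses with $h_t$ affine for $t\notin J$.

In particular, in the original model, every decision with $\widehat V(h)>B$ violates the exact constraint at level $\kappa_J$. The classes in Table 1 are closed under stacking, so its entries are also worst cases over ordinary models.

### 2.2 A Maximal Inequality

The constant $\kappa^*$ comes from a scalar problem. Call nonnegative random variables $c_1,\dots,c_T$ *admissible* if they are adapted to some filtration and $\mathbb E[c_s^2\mid\mathcal F_{s-1}]\le1$. For $\mathbf w\in\mathbb R^T_+$, define

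$$\Gamma(\mathbf w)=\sup_{c\text{ admissible}}\mathbb E\max_sw_sc_s,\qquad\gamma=\inf_{T,\ \mathbf w\ne\mathbf 0}\frac{\Gamma(\mathbf w)}{\|\mathbf w\|},\qquad\kappa^*=\frac1\gamma.$$

This is an adapted counterpart of the problem that Gumbel [8] and Hartley and David [9] solved for independent samples. The function $\Gamma$ is nondecreasing and sublinear, and $\Gamma(\mathbf w)\le\|\mathbf w\|$.

**Lemma 2** *(a) We have $79/96\le\gamma\le0.84$, so that $1.19<\kappa^*<1.216$.*

*(b) Along any sequence with $\|\mathbf w\|_\infty/\|\mathbf w\|\to0$, we have $\Gamma(\mathbf w)/\|\mathbf w\|\to\gamma$.*

*Proof* **Lower bound.** Consider a jump process $Y$ on $[0,1]$. It is zero until a uniformly distributed time $\sigma$, when it jumps to $\sqrt{1-\sigma}$. Afterwards it doubles at rate $1/(4Y^2)$. The first jump has hazard rate $1/(1-u)$ at time $u$. Thus, at all times, the jump rate times the squared post-jump value equals one. It follows that the squared post-jump values in a time interval have conditional expected sum equal to its length.

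For a unit vector $\mathbf w$, split $[0,1]$ into consecutive intervals of lengths $w_s^2$. Let $w_sc_s$ be the largest post-jump value in the $s$th interval, with $c_s=0$ if there is none. Then $c$ is admissible and $\max_sw_sc_s=Y_1$.

Condition on $\sigma$, and put $\tau=1-\sigma$ and $y=\sqrt\tau$. For $u>\sigma$,

$$\frac{d}{du}\mathbb EY_u=\frac14\mathbb EY_u^{-1},\qquad\frac{d}{du}\mathbb EY_u^{-1}=-\frac18\mathbb EY_u^{-3}\ge-\frac1{8y^3}.$$

Hence $\mathbb E[Y_1\mid\sigma]\ge y+\tau/(4y)-\tau^2/(64y^3)=\frac{79}{64}\sqrt\tau$. Since $\mathbb E\sqrt\tau=2/3$, we obtain $\gamma\ge79/96$.

**Upper bound.** Let $a=0.84$ and

$$f(y,\tau)=a\sqrt\tau+\frac{ay^2}{2\sqrt\tau},\qquad l(y,\tau)=y+\frac\tau{4y},\qquad F=\min(f,l),$$

with $l(0,\tau)=\infty$. We have $F\ge y$, because $a\sqrt2>1$. At $\tau=1$, the difference $f-l$ is positive at $y=7/8$, and its derivative is $ay+1/(4y^2)-1\ge3(a^2/16)^{1/3}-1>0$. By scaling, $F=f$ implies $y\le\frac78\sqrt\tau$.

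We claim that, for all $c\ge0$,

$$F(\max(y,c),\tau)\le\begin{cases}l(y,\tau)+c^2\,\partial_\tau l(y,\tau)&\text{if }y>0,\\ f(y,\tau)+c^2\,\partial_\tau f(y,\tau)&\text{if }y\le0.9\sqrt\tau.\end{cases}\tag{3}$$

The first bound follows from $(c-y)^+\le c^2/(4y)$. For the second, scale to $\tau=1$. The case $c\le y$ holds because $\partial_\tau f\ge0$. The right-hand side equals $f(c,1)+ay^2(2-c^2)/4$, which settles $y\le c\le\sqrt2$. For $c\ge\sqrt2$, it is smallest at $y=0.9$, where it equals

$$1.1802+0.2499c^2\ \ge\ c+0.177\ \ge\ l(c,1).$$

The first inequality holds because $4\cdot0.2499\cdot1.0032>1$. This proves (3).

Fix $\eta>0$ and an admissible $c$. Put $\tau_t=\eta+1-t/T$, $Y_0=0$, and $Y_t=\max_{s\le t}c_s/\sqrt T$. For large $T$, we have $\frac78\sqrt{\tau_{t-1}}\le0.9\sqrt{\tau_t}$. We may therefore apply (3) at $(Y_{t-1},\tau_t)$ with the branch that attains $F(Y_{t-1},\tau_{t-1})$. This gives

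$$\mathbb E[F(Y_t,\tau_t)\mid\mathcal F_{t-1}]\le F(Y_{t-1},\tau_{t-1})+O(T^{-2}).$$

The error is uniform, since $l$ is linear in $\tau$, and $f$ is used only for bounded $y$ and $\tau\ge\eta$. Thus $\Gamma(\mathbf e)/\sqrt T\le a\sqrt{1+\eta}+O(1/T)$. Letting $T\to\infty$ and then $\eta\to0$ gives $\gamma\le a$.

**Part (b).** Fix a unit vector $\mathbf v\in\mathbb R^n_+$ with $\Gamma(\mathbf v)\le\gamma+\epsilon$. A unit vector $\mathbf w$ with $\|\mathbf w\|_\infty\le\eta$ splits into $n$ consecutive, possibly empty, blocks of squared norms at most $v_i^2+\eta^2$. Given the past before block $i$, the maximum of $w_sc_s$ over that block has second moment at most $(v_i+\eta)^2$. Hence $\Gamma(\mathbf w)\le\Gamma(\mathbf v+\eta\mathbf e)\le\gamma+\epsilon+\eta\sqrt n$. □

### 2.3 Tightness

We now bound $\kappa_J$ from both sides. Throughout, pairs $(t,s)$ range over $t\in J$ and $s\le t$.

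Let $\mathcal A_0$ be the set of vectors $(\mathbb E[c_s\mathbf 1_{K=s}])_{s=1}^T$, where $c$ is admissible and $K$ is any random index, not necessarily a stopping time. This set is convex, by an initial coin flip. It is closed under decreasing coordinates within $\mathbb R^T_+$, by rescaling $c_s$. Its support function on $\mathbb R_+^T$ is $\Gamma$, since $K$ may be chosen as a maximizer. By separation, its closure is

$$\mathcal A=\{\boldsymbol\alpha\ge\mathbf 0\mid\boldsymbol\alpha^\top\mathbf w\le\Gamma(\mathbf w)\ \ \forall\mathbf w\ge\mathbf 0\}\ \supseteq\ \{\boldsymbol\alpha\ge\mathbf 0\mid\|\boldsymbol\alpha\|\le\gamma\}.$$

Because coordinates can be decreased, $\lambda\mathcal A\subseteq\mathcal A_0$ for $0<\lambda<1$.

The first lemma turns unconditional distributions into a connected process.

**Lemma 3** *Suppose that vectors $\boldsymbol\alpha_t\in\mathcal A$ and $m\times m$ matrices $\mathbf C_{ts}$ satisfy*

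$$\sum_s\alpha_{ts}\mathbf W_{ts}\mathbf C_{ts}=\mathbf I\quad\forall t\in J,\qquad\sum_t\mathbf C_{ts}\mathbf C_{ts}^\top\preceq\kappa^2\mathbf I\quad\forall s.$$

*Then $\kappa_J\le\kappa$.*

*Proof* Fix $N$ and $0<\lambda<1$. For each $t\in J$, choose $(c_{t1},\dots,c_{tT},K_t)$ realizing $\lambda\boldsymbol\alpha_t$. Let $\mathbf X_t$ be any centered random $m\times N$ matrix with covariance at most $\mathbf I$, and let $\mathbf X_{t1},\dots,\mathbf X_{tT}$ be copies of it. Take the tuples for different $t$ and all copies to be mutually independent. Define

$$\boldsymbol\xi_s=\lambda^{-1}\sum_tc_{ts}\mathbf C_{ts}\mathbf X_{ts}.$$

Let $\mathcal F_s$ be generated by the filtrations of the admissible sequences and by the copies, up to time $s$. The new copies at time $s$ are centered and independent. Hence $\boldsymbol\xi_s$ has conditional mean zero, and

$$\mathbb E[(\mathbf E\cdot\boldsymbol\xi_s)^2\mid\mathcal F_{s-1}]\le\lambda^{-2}\sum_t\|\mathbf C_{ts}^\top\mathbf E\|_F^2\le(\kappa/\lambda)^2\|\mathbf E\|_F^2.$$

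The selected copy $\widetilde{\mathbf X}_t=\mathbf X_{tK_t}$ has the law of $\mathbf X_t$ and is independent of all $(c,K)$. Given $(c,K)$ and $\widetilde{\mathbf X}_t$, every other copy is centered. Therefore

$$\mathbb E[\mathbf y_t\mid\widetilde{\mathbf X}_t]=\lambda^{-1}\sum_s\mathbb E[c_{ts}\mathbf 1_{K_t=s}]\,\mathbf W_{ts}\mathbf C_{ts}\widetilde{\mathbf X}_t=\widetilde{\mathbf X}_t.$$

Jensen's inequality gives $\mathbb E\bar h_t(\mathbf y_t)\ge\mathbb E\bar h_t(\mathbf X_t)$ for all $t\in J$ at once. Affine losses contribute equally to both values. Lemma 1 and Proposition 1 yield $V_{\kappa/\lambda}(h)\ge\widehat V(h)$, and we let $\lambda\to1$. □

The second lemma constructs losses that exhibit the two effects described in the introduction.

**Lemma 4** *Suppose that $m\times m$ matrices $\mathbf Z_t$ and $\boldsymbol\Lambda_s\succeq\mathbf 0$ and numbers $z_t\ge0$ satisfy, for all pairs $(t,s)$,*

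$$(\mathbf W_{ts}^\top\mathbf Z_t)\cdot\mathbf B\le z_t\|\boldsymbol\Lambda_s^{1/2}\mathbf B\|_F\quad\forall\mathbf B\in\mathbb R^{m\times m}.\tag{4}$$

*Let $w_s=\sqrt{\operatorname{tr}\boldsymbol\Lambda_s}$ and $\kappa_J\le\kappa<\infty$. Then $\sum_t\operatorname{tr}\mathbf Z_t\le\kappa\|\mathbf z\|\|\mathbf w\|$. If $J=\{T\}$, then also $\operatorname{tr}\mathbf Z_T\le\kappa z_T\Gamma(\mathbf w)$.*

*Proof* **The losses.** Let $\ell$ be a power of two and $n=\ell^T$. Let $\mathbf H$ be an orthogonal $\ell\times\ell$ matrix with entries $\pm\ell^{-1/2}$. Form the Kronecker product of $T$ factors with $\mathbf H$ in position $t$ and $\mathbf I_\ell$ elsewhere, and call its columns $\mathbf o_{t1},\dots,\mathbf o_{tn}$. Then $|\mathbf o_{tj}^\top\mathbf o_{t'j'}|\le1/\ell$ for $t\ne t'$.

Put $N=mn$ and $\mathbf U_{tj}=\mathbf o_{tj}\otimes\mathbf I_m$. For any indices $j_t$,

$$\sum_j\mathbf U_{tj}\mathbf U_{tj}^\top=\mathbf I_N,\qquad\sum_t\mathbf U_{tj_t}\mathbf U_{tj_t}^\top\preceq(1+T/\ell)\mathbf I_N.\tag{5}$$

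The inequality follows from Gershgorin's theorem for the Gram matrix of the $\mathbf o_{tj_t}$. In the $N$-fold model, take $\bar h_t=0$ for $t\notin J$ and

$$\bar h_t(\mathbf y)=\max_{j,\boldsymbol\Pi}\ (\mathbf Z_t\boldsymbol\Pi)\cdot(\mathbf y\mathbf U_{tj}),\qquad t\in J,$$

where $\boldsymbol\Pi$ ranges over the signed $m\times m$ permutation matrices.

**The static value.** Let $\mathbf X=\sqrt N\,\boldsymbol\Pi\mathbf U_{tj}^\top$ with $(j,\boldsymbol\Pi)$ uniform. It is centered, and $\mathbb E(\mathbf E\cdot\mathbf X)^2=\sum_j\|\mathbf E\mathbf U_{tj}\|_F^2=\|\mathbf E\|_F^2$. Also $\bar h_t(\mathbf X)\ge\sqrt N\operatorname{tr}\mathbf Z_t$. Proposition 1 gives $\widehat V(h)\ge\sqrt N\sum_t\operatorname{tr}\mathbf Z_t$.

**The connected value.** Take any innovations of level $\kappa$. Define $Y_{tsj}=\|\boldsymbol\Lambda_s^{1/2}\boldsymbol\xi_s\mathbf U_{tj}\|_F$ and $Y_{ts}=\max_jY_{tsj}$. By (5), $\sum_tY_{ts}^2\le(1+T/\ell)\|\boldsymbol\Lambda_s^{1/2}\boldsymbol\xi_s\|_F^2$. Applying (2) entrywise, we obtain

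$$\mathbb E[Y_{tsj}^2\mid\mathcal F_{s-1}]\le\kappa^2mw_s^2,\qquad\sum_t\mathbb E[Y_{ts}^2\mid\mathcal F_{s-1}]\le\kappa^2N(1+T/\ell)w_s^2.\tag{6}$$

Inequality (4) with $\mathbf B=\boldsymbol\xi_s\mathbf U_{tj}\boldsymbol\Pi^\top$ gives

$$\bar h_t(\mathbf y_t)\le z_t\max_j\sum_sY_{tsj}\le z_t\max_sY_{ts}+z_t\sum_{r<s}\max_j\sqrt{Y_{trj}Y_{tsj}}.$$

The last step bounds each nonmaximal summand by its geometric mean with the maximal one. For $r<s$, conditioning on $\mathcal F_{s-1}$ and using (6) yields

$$\mathbb E\max_j\sqrt{Y_{trj}Y_{tsj}}\le\Big(\sum_j\mathbb E[Y_{trj}^2Y_{tsj}^2]\Big)^{1/4}\le n^{1/4}\kappa\sqrt{mw_rw_s}.$$

These terms are $o(\sqrt N)$ as $\ell\to\infty$, uniformly over the innovations. For the remaining terms, the Cauchy–Schwarz inequality and (6) give

$$\sum_tz_t\,\mathbb E\max_sY_{ts}\le\|\mathbf z\|\Big(\sum_{t,s}\mathbb EY_{ts}^2\Big)^{1/2}\le\kappa\sqrt{N(1+T/\ell)}\,\|\mathbf z\|\|\mathbf w\|.$$

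If $J=\{T\}$, then (6) and the definition of $\Gamma$ allow us to replace $\|\mathbf w\|$ by $\Gamma(\mathbf w)$ in the final bound. Both claims follow from $\widehat V(h)\le V_\kappa(h)$ after dividing by $\sqrt N$ and letting $\ell\to\infty$. □

The two lemmas meet in the following SDP, which depends only on the dynamics and on $J$:

$$\begin{aligned}\chi_J^2=\min\ &\theta\\ \text{s.t. }&\sum_s\mathbf W_{ts}\mathbf B_{ts}=\mathbf I,\quad\sum_s\beta_{ts}\le1&&\forall t\in J\\&\sum_t\mathbf M_{ts}\preceq\theta\mathbf I&&\forall s\\&\begin{pmatrix}\mathbf M_{ts}&\mathbf B_{ts}\\\mathbf B_{ts}^\top&\beta_{ts}\mathbf I\end{pmatrix}\succeq\mathbf 0&&\forall(t,s).\end{aligned}\tag{7}$$

One may read $\mathbf M_{ts}$ as the covariance that period $s$ devotes to loss $t$, and $\beta_{ts}$ as the probability that period $s$ supplies the spike for this loss.

**Theorem 1** *For the sets* (D) *and every nonempty $J$,*

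$$\chi_J\le\kappa_J\le\kappa^*\chi_J.\tag{8}$$

*If only the last loss is nonlinear, then*

$$\kappa_{\{T\}}=\max_{\mathbf Z\ne\mathbf 0}\frac{\operatorname{tr}\mathbf Z}{\Gamma\big(\|\mathbf W_{T1}^\top\mathbf Z\|_*,\dots,\|\mathbf W_{TT}^\top\mathbf Z\|_*\big)}.\tag{9}$$

*Proof* Problem (7) is strictly feasible because $\mathbf W_{tt}$ is invertible, and its sublevel sets are compact.

**Upper bound in (8).** Take an optimal solution. Put $\alpha_{ts}=\gamma\sqrt{\beta_{ts}}$ for $s\le t$ and $\alpha_{ts}=0$ otherwise, so that $\boldsymbol\alpha_t\in\mathcal A$. Put $\mathbf C_{ts}=\mathbf B_{ts}/\alpha_{ts}$. If $\beta_{ts}=0$, then $\mathbf B_{ts}=\mathbf 0$, and we take $\mathbf C_{ts}=\mathbf 0$. The Schur complement gives $\mathbf C_{ts}\mathbf C_{ts}^\top\preceq\mathbf M_{ts}/\gamma^2$. Lemma 3 yields $\kappa_J\le\chi_J/\gamma$.

**Lower bound in (8).** By Slater's condition, there are multipliers $2\mathbf Z_t$, $z_t^2$, and $\boldsymbol\Lambda_s\succeq\mathbf 0$, with $z_t\ge0$, for which the Lagrangian

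$$\theta\Big(1-\sum_s\operatorname{tr}\boldsymbol\Lambda_s\Big)+\sum_t(2\operatorname{tr}\mathbf Z_t-z_t^2)+\sum_{t,s}\Big[\boldsymbol\Lambda_s\cdot\mathbf M_{ts}-2(\mathbf W_{ts}^\top\mathbf Z_t)\cdot\mathbf B_{ts}+z_t^2\beta_{ts}\Big]$$

has infimum $\chi_J^2$ subject to the last line of (7). That line defines a product of cones. Hence $\sum_s\operatorname{tr}\boldsymbol\Lambda_s=1$, each bracket is nonnegative on its cone, and $\chi_J^2=\sum_t(2\operatorname{tr}\mathbf Z_t-z_t^2)$. Taking $\mathbf M=\mathbf B\mathbf B^\top/\beta$ in a bracket and minimizing over $\beta>0$ gives (4). By Lemma 4,

$$\chi_J^2+\|\mathbf z\|^2=2\sum_t\operatorname{tr}\mathbf Z_t\le2\kappa_J\|\mathbf z\|\le\kappa_J^2+\|\mathbf z\|^2.$$

**Formula (9).** Call its right-hand side $\kappa_0$, and write $w_s=\|\mathbf W_{Ts}^\top\mathbf Z\|_*$. The set

$$\Big\{\sum_s\mathbf W_{Ts}\mathbf D_s\ \Big|\ \boldsymbol\alpha\in\mathcal A,\ \|\mathbf D_s\|\le\kappa_0\alpha_s\ \forall s\Big\}$$

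is compact and convex. Its support function at $\mathbf Z$ is $\kappa_0\Gamma(\mathbf w)\ge\operatorname{tr}\mathbf Z$, so it contains $\mathbf I$. Writing $\mathbf D_s=\alpha_s\mathbf C_{Ts}$ with $\|\mathbf C_{Ts}\|\le\kappa_0$, Lemma 3 gives $\kappa_{\{T\}}\le\kappa_0$.

Conversely, fix $\mathbf Z$ and put $\boldsymbol\Lambda_s=w_s|\mathbf W_{Ts}^\top\mathbf Z|$, so that $\operatorname{tr}\boldsymbol\Lambda_s=w_s^2$. For any square matrix $\mathbf G$, the polar decomposition and the Cauchy–Schwarz inequality give $\mathbf G\cdot\mathbf B\le\|\mathbf G\|_*^{1/2}\,\||\mathbf G|^{1/2}\mathbf B\|_F$. Thus (4) holds with $z_T=1$, and Lemma 4 gives $\operatorname{tr}\mathbf Z\le\kappa_{\{T\}}\Gamma(\mathbf w)$. □

Neither constant in (8) can be improved. The lower bound is attained for $T=1$, and Proposition 2 below shows that the upper bound is approached.

## 3 Tightness for Common Dependence Structures

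We now derive Table 1. An invertible linear change of coordinates does not affect $\kappa_J$. When $\boldsymbol\Sigma_t=\boldsymbol\Sigma$, we may therefore assume $\boldsymbol\Sigma=\mathbf I$ after replacing $\mathbf A_t$ by the *whitened* matrix $\boldsymbol\Sigma^{-1/2}\mathbf A_t\boldsymbol\Sigma^{1/2}$.

### 3.1 Scalar Dependence

**Proposition 2** *Let $\mathbf A_t=\rho_t\mathbf I$, and let all $\boldsymbol\Sigma_t$ be proportional. Then $\kappa_{\{T\}}\le\kappa^*$ and $\chi_{\{T\}}\le1$. For the random walk $\mathbf A_t=\mathbf I$, $\boldsymbol\Sigma_t=\boldsymbol\Sigma$, we have $\kappa_{\{T\}}=\sqrt T/\Gamma(\mathbf e)\to\kappa^*$.*

*Proof* Here $\mathbf W_{Ts}=\pm w_s\mathbf I$ for a unit vector $\mathbf w\ge\mathbf 0$. Formula (9) gives $\kappa_{\{T\}}=1/\Gamma(\mathbf w)\le\kappa^*$. For the random walk, $\mathbf w=\mathbf e/\sqrt T$, and Lemma 2(b) gives the limit. Finally, $\mathbf B_{Ts}=\mathbf W_{Ts}$, $\beta_{Ts}=w_s^2$, and $\mathbf M_{Ts}=\mathbf I$ are feasible in (7) with $\theta=1$. □

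With a single nonlinear loss, a gap requires more than one dimension. The next proof uses the splitting of distributions familiar from Aumann and Maschler [2].

**Proposition 3** *If $m=N=1$ and only $h_T$ is nonlinear, then $\widehat V(h)=V_1(h)$.*

*Proof* By the Richter–Rogosinski theorem [16], the expectations of finitely many integrable functions can be matched by a finitely supported law. In view of Proposition 1, it suffices to realize each finitely supported law $P_0$ with mean zero and variance one as the law of $y_T$.

On the simplex of laws on this support, the variance is continuous and concave, and it vanishes at the vertices. A law with variance above $v\ge0$ is not a vertex, so it is the midpoint of a short segment in $\{\operatorname{Var}\ge v\}$. The extreme points of this compact convex set therefore have variance exactly $v$, and each of its elements is a finite mixture of them.

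Splitting successively with $v_t=\sum_{s>t}W_{Ts}^2$ gives a martingale of laws $P_0,\dots,P_T$ with $\operatorname{Var}P_t=v_t$. Their means form a martingale whose increments have conditional variance $v_{t-1}-v_t=W_{Tt}^2$. These increments can be written as $W_{Tt}\xi_t$ with innovations of level one. Since $P_T$ is a point mass, the final mean $y_T$ has law $P_0$. □

### 3.2 Normal Matrix Dependence

Components that decay at different rates draw on different parts of the past. The next result shows that this alone makes the factor unbounded. Its upper bound uses the Taylor coefficients of $(1-z)^{-1/2}$, as in Landau's estimate for partial sums of power series [12].

**Proposition 4** *Consider all models, of any dimension, with $\mathbf A_t=\mathbf A$ and $\boldsymbol\Sigma_t=\boldsymbol\Sigma$ whose whitened matrix is normal with norm at most one. As $T\to\infty$,*

$$\sup\kappa_{\{T\}}=(1+o(1))\,\kappa^*\sqrt{\frac{\ln T}{2\pi}}.$$

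*Proof* Assume $\boldsymbol\Sigma=\mathbf I$. Write $\mathbf W_k=\mathbf W_{T,T-k}$ for $0\le k<T$, and index the variables of (7) in the same way. Normality gives $\boldsymbol\Omega_T=\sum_k|\mathbf A|^{2k}$ and $|\mathbf W_k|=\boldsymbol\Omega_T^{-1/2}|\mathbf A|^k$.

**Upper bound.** Write $\mathbf W_k=|\mathbf W_k|\mathbf O_k$ with $\mathbf O_k$ orthogonal. For positive weights $v_k$, put $\mathbf D=\sum_kv_k|\mathbf W_k|$. The choice $\mathbf B_k=v_k\mathbf O_k^\top\mathbf D^{-1}$ and $\beta_k=v_k^2/\|\mathbf v\|^2$ in (7) shows that $\chi_{\{T\}}\le\|\mathbf v\|/\lambda_{\min}(\mathbf D)$. Each eigenvalue of $\mathbf D$ has the form

$$\phi(\rho)=\sum_kv_k\rho^k\Big/\Big(\sum_k\rho^{2k}\Big)^{1/2},\qquad0\le\rho\le1.$$

Let $a_k=4^{-k}\binom{2k}k$, so that $\sum_{i\le k}a_ia_{k-i}=1$ and $a_k^2\sim1/(\pi k)$. For $0<\epsilon<1$, take

$$v_k=a_k+\sqrt{2/\epsilon}\;\mathbf 1_{k=0}+\epsilon^{-1}\sqrt{2/T}.$$

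If $\rho\le1-\epsilon$, the second term alone gives $\phi(\rho)\ge\sqrt2$. If $\rho^T\ge\epsilon$, the third term does. Otherwise,

$$\phi(\rho)^2\ge\frac{\sum_k\rho^k}{\sum_k\rho^{2k}}=\frac{1+\rho}{1+\rho^T}\ge\frac{2-\epsilon}{1+\epsilon}.$$

For fixed $\epsilon$, we have $\|\mathbf v\|^2\sim(\ln T)/\pi$. The bound follows from (8) as $\epsilon\to0$.

**Lower bound.** Fix $\delta>0$. Let $m=\lfloor\ln(T/\ln T)/(2\delta)\rfloor$ and $\mathbf A=\operatorname{diag}(\rho_1,\dots,\rho_m)$ with $\rho_j=\tanh(j\delta)$. Then $1-\rho_j\ge e^{-2j\delta}\ge(\ln T)/T$, so $\rho_j^{2T}\le T^{-2}$. For $\mathbf Z=\mathbf I$, the arguments of $\Gamma$ in (9) are

$$w_k=\sum_j\rho_j^k\operatorname{sech}(j\delta)\,(1-\rho_j^{2T})^{-1/2}.$$

Summing geometric series and using $\int_{\mathbb R}\operatorname{sech}=\pi$, we obtain

$$m\le\|\mathbf w\|^2\le(1+o(1))\sum_{i,j}\operatorname{sech}((i-j)\delta)\le(1+o(1))\,m\,(1+\pi/\delta).$$

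The largest entry $w_0$ stays bounded as $T\to\infty$, so Lemma 2(b) applies. Hence

$$\kappa_{\{T\}}\ge\frac m{\Gamma(w_{T-1},\dots,w_0)}\ge(1-o(1))\,\kappa^*\sqrt{\frac{m\delta}{\pi+\delta}}.$$

Since $m\delta\sim\frac12\ln T$, letting $\delta\to0$ completes the proof. □

### 3.3 General Dependence

Let $\mathbf L_J$ be the matrix with entries $\mathbf 1_{s\le t}$, for $t\in J$ and $s\le\max J$. Its norm is $\sqrt T$ for $J=\{T\}$. For $J=\{1,\dots,T\}$, it is the triangular matrix of ones, whose norm is $\sigma_T=1/(2\sin\frac\pi{4T+2})$.

**Proposition 5** *Over all models* (D) *with horizon $T$, we have $\sup\chi_J=\|\mathbf L_J\|$. Consequently, $\|\mathbf L_J\|\le\sup\kappa_J\le\kappa^*\|\mathbf L_J\|$. Moreover, $\sup\kappa_{\{T\}}=(1+o(1))\kappa^*\sqrt T$. These statements also hold over time-invariant models.*

*Proof* **Upper bound.** We use the weights of the Schur test. Let $\sigma=\|\mathbf L_J\|$. By the Perron–Frobenius theorem, there are positive unit vectors with $\mathbf L_J\mathbf v=\sigma\mathbf u$ and $\mathbf L_J^\top\mathbf u=\sigma\mathbf v$. Since $\|\mathbf W_{ts}\|\le1$, the choice

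$$\mathbf B_{ts}=\mathbf W_{ts}^\top,\qquad\beta_{ts}=\frac{v_s}{\sigma u_t},\qquad\mathbf M_{ts}=\mathbf I/\beta_{ts}$$

is feasible in (7) with $\theta=\sigma^2$.

**Lower bound.** Take $m=T$, the cyclic shift $\mathbf A\mathbf e_i=\mathbf e_{i+1}$, and $\boldsymbol\Sigma=\mathbf e_1\mathbf e_1^\top+\epsilon\mathbf I$. Let $\epsilon\to0$. For $i\le t$, row $i$ of $\mathbf W_{ts}$ tends to $\mathbf e_1^\top$ if $i=t-s+1$, and to zero otherwise.

Optimal solutions of (7) satisfy $\|\mathbf B_{ts}\|\le\sigma$. The equality constraints therefore force $(\mathbf B_{ts})_{1,t-s+1}\to1$, and hence $(\mathbf M_{ts})_{11}\beta_{ts}\ge1-o(1)$. By the Cauchy–Schwarz inequality,

$$\chi_J^2\ge\sum_{t,s}v_s^2(\mathbf M_{ts})_{11}\ge(1-o(1))\sum_{t,s}\frac{v_s^2}{\beta_{ts}}\ge(1-o(1))\sum_t\Big(\sum_{s\le t}v_s\Big)^2=(1-o(1))\sigma^2.$$

In the same model, $\|\mathbf W_{Ts}\|_*\to1$. Formula (9) with $\mathbf Z=\mathbf I$ gives $\sup\kappa_{\{T\}}\ge T/\Gamma(\mathbf e)$, which is asymptotic to $\kappa^*\sqrt T$ by Lemma 2(b). □

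Strict contraction removes the dependence on the horizon.

**Proposition 6** *Let $\boldsymbol\Sigma_t=\boldsymbol\Sigma$, and let all whitened matrices have norm at most $\rho<1$. Then $\kappa_J\le(1-\rho^2)^{-1/2}$ for every $J$. For $m=1$, $A_t=\rho$, and $J=\{1,\dots,T\}$, the factor $\kappa_J$ approaches this bound as $T\to\infty$.*

*Proof* Assume $\boldsymbol\Sigma=\mathbf I$, so that $\boldsymbol\Omega_t\preceq(1-\rho^2)^{-1}\mathbf I$. Apply Lemma 3 with $\boldsymbol\alpha_t=\mathbf e_t$, $\mathbf C_{tt}=\boldsymbol\Omega_t^{1/2}$, and $\mathbf C_{ts}=\mathbf 0$ for $s<t$.

In the scalar model, $|W_{ts}|\le\Omega_t^{-1/2}$, and every feasible point of (7) has $|B_{ts}|\le\sqrt{\beta_{ts}M_{ts}}$. The equality constraint and the Cauchy–Schwarz inequality give $\sum_sM_{ts}\ge\Omega_t$. Summing over $t$ yields

$$\kappa_J^2\ge\chi_J^2\ge\frac1T\sum_{t=1}^T\Omega_t.\tag{10}$$

The right-hand side tends to $(1-\rho^2)^{-1}$. □

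### 3.4 Application: Inventory Planning

In Example 1, cumulative demand is a random walk with drift. Let $\mathrm{OPT}(\kappa)$ be the least ordering cost subject to (C-DRO) at level $\kappa$. Let $\widehat{\mathrm{OPT}}$ be the least cost in the single-period model with covariance bound $T\boldsymbol\Sigma$. Propositions 1 and 2 give

$$\mathrm{OPT}(1)\le\widehat{\mathrm{OPT}}\le\mathrm{OPT}(1.216)$$

for every number of items, horizon, and set of allowed orders. It matters that the cost is charged only at the end. Inequality (10) also holds for $\rho=1$, so with arbitrary convex weekly charges the worst-case factor is at least $\sqrt{(T+1)/2}$.

For two weeks, the factor is explicit. The bound $(c-y)^+\le c^2/(4y)$ shows that $\mathbb E[\max(y,c_2)\mid\mathcal F_1]\le y+1/(4y)$. For $y\le1/2$, monotonicity gives the bound $1$ instead. In both cases the result is at most $1+8y^2/27$, because

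$$1+\frac{8y^2}{27}-y-\frac1{4y}=\frac{(2y-3)^2(8y-3)}{108y}.$$

Hence $\Gamma(1,1)\le35/27$. For equality, let $c_1=3/2$ with probability $4/9$, and let $c_1=0$ otherwise. In the first case, let $c_2=3$ with probability $1/9$ and $c_2=0$ otherwise. In the second case, let $c_2=1$. The two-week factor is therefore $27\sqrt2/35\approx1.091$.

This also gives the value in Example 2. The lower bound follows from Proposition 2 and the homogeneity of the loss. The upper bound follows from the proof of Lemma 4 for stacked scalar walks, which works with any orthonormal basis when $J=\{T\}$.

## 4 Conclusion

For connected mean–covariance sets with affine means, static multipliers keep the unconditional moments and discard the conditioning. Theorem 1 determines the dimension-free cost of doing so for convex Lipschitz losses. It is exact for a terminal loss and within the sharp constant $\kappa^*$ otherwise. We characterize $\kappa^*$ by a scalar maximal inequality and bound it numerically, but do not have a closed form. Bounded supports, interval means, and covariance bounds that depend on the past, all of which are allowed in [13], are not covered by our analysis.

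## References

1. Agrawal, S., Ding, Y., Saberi, A., Ye, Y.: Price of correlations in stochastic optimization. Oper. Res. **60**(1), 150–162 (2012)
2. Aumann, R.J., Maschler, M.: Repeated Games with Incomplete Information. MIT Press (1995)
3. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
4. Bertsimas, D., Doan, X.V., Natarajan, K., Teo, C.P.: Models for minimax stochastic linear optimization problems with risk aversion. Math. Oper. Res. **35**(3), 580–602 (2010)
5. De Meyer, B.: Price dynamics on a stock market with asymmetric information. Games Econ. Behav. **69**(1), 42–71 (2010)
6. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. **58**(3), 595–612 (2010)
7. Gensbittel, F.: Covariance control problems over martingales with fixed terminal distribution arising from game theory. SIAM J. Control Optim. **51**(2), 1152–1185 (2013)
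8. Gumbel, E.J.: The maxima of the mean largest value and of the range. Ann. Math. Stat. **25**(1), 76–84 (1954)
9. Hartley, H.O., David, H.A.: Universal bounds for mean range and extreme observation. Ann. Math. Stat. **25**(1), 85–99 (1954)
10. Iancu, D.A., Petrik, M., Subramanian, D.: Tight approximations of dynamic risk measures. Math. Oper. Res. **40**(3), 655–682 (2015)
11. Isii, K.: On sharpness of Tchebycheff-type inequalities. Ann. Inst. Stat. Math. **14**, 185–197 (1962)
12. Landau, E.: Abschätzung der Koeffizientensumme einer Potenzreihe. Arch. Math. Phys. **21**, 42–50 (1913)
13. Nohadani, O., Sharma, K.: Optimization under connected uncertainty. INFORMS J. Optim. (2022). doi:10.1287/ijoo.2021.0067, arXiv:2202.10602
14. Scarf, H.: A min-max solution of an inventory problem. In: Studies in the Mathematical Theory of Inventory and Production, pp. 201–209. Stanford University Press (1958)
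15. Shapiro, A.: On duality theory of conic linear problems. In: Semi-Infinite Programming, pp. 135–165. Springer (2001)
16. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming: Modeling and Theory. SIAM (2009)
17. Xin, L., Goldberg, D.A.: Time (in)consistency of multistage distributionally robust inventory models with moment constraints. arXiv:1304.3074
18. Xin, L., Goldberg, D.A.: Distributionally robust inventory control when demand is a martingale. arXiv:1511.09437
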